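\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}

\begin{document}
\title[Exact criteria for convergence to circular systems]
{Convergence of random matrices to continuous circular systems: exact criteria for moments and norms}
\author{Claude}
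\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite families of $n\times n$ random matrices with independent centered entries of variance $O(1/n)$, which either are bounded by $O((\log n)^{-1/2})$ or satisfy a uniform fourth moment condition. We give necessary and sufficient conditions for their convergence in probability, jointly with diagonal matrices marking the indices, to Lenczewski's operators $\eta(g,u)$ with any bounded measurable profile $g$. Convergence of *-moments holds exactly when the marks equidistribute and most rows and columns have the limit profile. Strong convergence holds exactly when, in addition, the rows and columns through each index lie asymptotically in an explicit ellipsoid around that profile. Its squared radius is the relative size of the block containing the index, and is zero for continuous marks. As an application, centered and normalized adjacency matrices of independent Erd\H{o}s--R\'enyi graphs of mean degree $b\log n$ converge strongly to a free semicircular family (circular, for directed graphs) if and only if $b\geq 1/(\log 4-1)$.
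\end{abstract}

\maketitle

\section{Introduction}

Voiculescu [19] proved that independent complex Gaussian matrices converge in *-distribution to a free circular system, and Shlyakhtenko [17] extended this to unequal variances. Lenczewski [13] realized the limits as operators
$$
\eta(g,u)=\wp(g,u')+\wp^*(g^t,u'')
$$
on a direct integral of Hilbert spaces. His main result [13, Theorem 5.1] concerns Gaussian matrices with $r^2$ blocks whose variance profiles converge uniformly. It says that their expected mixed *-moments tend to those of the $\eta(g,u)$ when first $n\to\infty$ and then $r\to\infty$. The indicator of a triangle gives the triangular operator of Dykema and Haagerup [8], see [13, Theorem 6.1].

Convergence is called {\it strong} if the operator norms of all polynomials converge as well. It was established for the GUE by Haagerup and Thorbj\o rnsen [11] and for Wigner matrices with a fourth moment by Anderson [2]. Bandeira, Boedihardjo and van Handel [4] compare general Gaussian matrices with free models of the same covariance. The results of Brailovskaya and van Handel [6] cover independent entries of size $o((\log n)^{-2})$. Using [4] and a theorem of Gao and Kunnawalkam Elayavalli [10], Jekel, Lee, Nelson and Pi [12] obtained a sufficient condition for strong convergence of Gaussian matrices to operator-valued semicircular families, which applies to continuous profiles. Sufficient conditions for a single matrix were given by Zhu [20] for the spectral distribution and by Cheliotis and Louvaris [7] for the norm.

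When the entries reach the size $(\log n)^{-1/2}$, the variances no longer determine the norm. Alt, Ducatez and Knowles [1] and Tikhomirov and Youssef [18] showed that one Erd\H{o}s--R\'enyi graph of mean degree $b\log n$ acquires outliers when $b$ falls below $1/(\log 4-1)$.

In this paper we replace the hypotheses of [13, Theorem 5.1] by conditions which are necessary and sufficient, both for moments and for norms. We allow independent centered entries of variance $O(1/n)$ and of size $O((\log n)^{-1/2})$, so the critical sparse case is included. Gaussian entries, and more generally entries satisfying a uniform fourth moment condition, are reached by truncation.

To describe the result, give each index $i$ a {\it mark} $x_i$ in a compact space $K$ with a probability measure $\mu$. The mark may be the block containing $i$, or the point $i/n$. Let $Y_a$ run through the matrices and their adjoints. The {\it type} of $i$ consists of $x_i$ and of the measures
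$$
\alpha_{a}=\sum_j|Y_a(j,i)|^2\delta_{x_j}.
$$
For each mark $x$, the limit profile prescribes measures $\sigma_a(x)$. We consider polynomials in the $Y_a$ and in the matrices ${\rm diag}(f(x_i))$, $f\in C(K)$. Their traces converge in probability to the required limits if and only if the marks equidistribute and $\alpha_a$ is close to $\sigma_a(x_i)$ for most $i$ (Theorem 4.1). In that case, their norms converge to the required limits if and only if the types of {\it all} indices approach the set defined by
\begin{equation}\label{ell}
\alpha_a=(1+v_a)\sigma_a(x),\qquad \sum_a\int_K v_a^2\,d\mu\leq\mu(\{x\}).
\end{equation}
This is our main result, Theorem 5.1. It also gives the limit of every norm when the set of types converges to some other compact set.

If $K$ is a point, no diagonal matrices occur and the limit is a free circular system. The criterion then says that, at each index, the squared norms of the rows and columns deviate from $1$ by a vector of length at most $1+o(1)$. For Erd\H{o}s--R\'enyi graphs this shows that the threshold of [1,18] is also the exact threshold for all polynomials in any fixed number of graphs. The condition in [6] requires mean degree much larger than $(\log n)^4$. At the other extreme, if $\mu$ has no atoms, a single row with the wrong profile destroys strong convergence. In this language the hypothesis of [12] is that $v_a=0$ asymptotically at every index. Thus sufficiency for Gaussian entries and nonatomic $\mu$ is essentially contained there. If $K$ is not a point and the diagonal matrices are left out, we claim only sufficiency of the norm criterion.

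Special cases of (\ref{ell}) have appeared before. They include the threshold of Baik, Ben Arous and P\'ech\'e [3] for a spiked sample covariance matrix and the transition found by Ricard [16] for the algebras of $t$-Gaussian operators. The weak recovery threshold of Mondelli and Montanari [14] has the same form. We also use two known techniques. Writing a random matrix through creation and annihilation operators on the $L^2$ space of its entries, in order to bound its norm, is the approach of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang [5]. The universal property of Toeplitz algebras is applied to strong convergence in [10]. The main additional step here is a resampling argument, which shows that any outlier must be visible from a single index.

In Section 2 we attach a Fock space to each type. In Section 3 we show that (\ref{ell}) describes the types whose Fock spaces carry representations of the limit $C^*$-algebra. Sections 4 and 5 treat moments and norms. Section 6 contains the applications.

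Throughout, $\tr$ is the normalized trace and $C$ denotes constants independent of $n$. The dimension $n$ may run through any infinite set of integers.

\section{Continuous circular systems and types}

Let $I=[0,1]$ and let ${\mathcal A}$ be a finite set with an involution $a\mapsto\bar a$. Fix nonnegative functions $g_a\in L^\infty(I^2)$ with $g_{\bar a}(x,y)=g_a(y,x)$. As in [13], consider
$$
{\mathcal H}=L^2(I)\oplus\bigoplus_{m\geq1}L^2\big(I^{m+1},({\mathbb C}^{\mathcal A})^{\otimes m}\big),
$$
with the creation operators
$$
(\wp_a\xi)(x,x_1,x_2,\ldots)=g_a(x,x_1)\,e(a)\otimes\xi(x_1,x_2,\ldots)
$$
and the state $\varphi$ given by the vector $1\in L^2(I)$. Functions $f\in L^\infty(I)$ act by multiplication in the first variable. By [13, Corollary 3.1],
\begin{equation}\label{toep}
\wp_a^*f\wp_b=\delta_{a,b}S_af,\qquad (S_af)(x)=\int_Ig_a(y,x)^2f(y)\,dy.
\end{equation}
Put $\eta_a=\wp_a+\wp_{\bar a}^*$. An orbit $\{u',u''\}$ of the involution gives $\eta(g,u)$ and its adjoint, where $g^2$ is the variance profile. A fixed point gives a self-adjoint operator.

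\begin{Definition}
{\rm An {\it algebra of marks} is a separable unital $C^*$-subalgebra $\cB\subset L^\infty(I)$ invariant under all $S_a$. We write $\cB=C(K)$, and $\mu$ is the measure on $K$ induced by Lebesgue measure.}
\end{Definition}

Every countable subset of $L^\infty(I)$ lies in such an algebra, so this puts no restriction on the $g_a$. We fix $\cB$ and note the following.
\begin{enumerate}
\item The space $K$ is compact and metrizable, and $\mu$ has full support.
\item For $x\in K$, the functional $f\mapsto(S_af)(x)$ is a measure $\sigma_a(x)=\sigma_a(x,dy)$. We have $\sigma_a(x)\leq C\mu$ and
\begin{equation}\label{sym}
\mu(dx)\sigma_a(x,dy)=\mu(dy)\sigma_{\bar a}(y,dx).
\end{equation}
\item Let $\cP$ be the *-algebra of polynomials in noncommuting variables $y_a=y_{\bar a}^*$ over $\cB$. It is spanned by the {\it words} $w=f_0y_{a_1}f_1\cdots y_{a_m}f_m$, where $f_j\in\cB$ and $m$ is the degree.
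\item By (\ref{toep}), each $P(\eta)$, $P\in\cP$, is the sum of a function $\widehat P\in\cB$ and of terms of positive degree in which creation operators precede annihilation operators. Its compression to $L^2(I)$ is $\widehat P$. Hence $\varphi(P(\eta))=\int\widehat P\,d\mu$ and $\|\widehat P\|\leq\|P(\eta)\|$.
\end{enumerate}

\begin{Definition}
{\rm A {\it type} is a pair $\theta=(x,(\alpha_a)_{a\in{\mathcal A}})$, where $x\in K$ and the $\alpha_a$ are finite positive measures on $K$. The types $\iota(x)=(x,(\sigma_a(x))_a)$ are called {\it regular}.}
\end{Definition}

Choose a dense sequence $(f_l)$ in the real unit ball of $\cB$, with $f_1=1$, and put
$$
d(\theta,\theta')=\sum_l2^{-l}\Big(|f_l(x)-f_l(x')|+\sum_a|\alpha_a(f_l)-\alpha'_a(f_l)|\Big).
$$
Closed bounded sets of types are compact, and $\iota$ is continuous.

\begin{Definition}
{\rm The {\it Fock space} $\cF_\theta$ of a type is the $L^2$ space of all paths $\gamma=(a_1,z_1,\ldots,a_m,z_m)\in({\mathcal A}\times K)^m$, $m\geq0$, for the measure
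$$
\alpha_{a_1}(dz_1)\,\sigma_{a_2}(z_1,dz_2)\cdots\sigma_{a_m}(z_{m-1},dz_m).
$$
The empty path has mass one and endpoint $x$, and its indicator is denoted $\Omega$. A function $f\in\cB$ multiplies by its value at the endpoint. The operator $\ell_a$, with range orthogonal to $\Omega$, is given by $(\ell_a\xi)(\gamma,b,z)=\delta_{a,b}\xi(\gamma)$. We define a representation of $\cP$ and a state by
$$
\pi_\theta(y_a)=\ell_a+\ell_{\bar a}^*,\qquad\varphi_\theta(P)=\langle\pi_\theta(P)\Omega,\Omega\rangle.
$$
For a set $\cR$ of types we write $\|P\|_\cR=\sup_{\theta\in\cR}\|\pi_\theta(P)\|$.}
\end{Definition}

If $P_\Omega$ is the projection onto $\Omega$ and $\Delta_a=\alpha_a-\sigma_a(x)$, then
\begin{equation}\label{defect}
\ell_a^*f\ell_b=\delta_{a,b}\big(S_af+\Delta_a(f)P_\Omega\big).
\end{equation}
In particular, $\varphi_{\iota(x)}(P)=\widehat P(x)$. Induction on the length of paths shows that $\Omega$ is cyclic for $\pi_\theta$.

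\begin{Remark}
{\rm Suppose that $\cP$ acts on a Hilbert space containing a unit vector $e$ with $fe=f(x)e$ and $\langle y_ae,e\rangle=0$. Let $y'_a$ be the compression of $y_a$ to $e^\perp$. Insert the decomposition ${\mathbb C}e\oplus e^\perp$ between the letters of a word $w$. This writes $\langle we,e\rangle$ as a fixed sum of products of numbers $f_j(x)$ and of {\it excursions}
$$
\langle v(y')y_be,y_ae\rangle,
$$
where $y_a^*vy_b$ is a subword of $w$. In $\cF_\theta$ the compressions to $\Omega^\perp$ form the representation $\bigoplus_a\int^\oplus\pi_{\iota(z)}\alpha_a(dz)$, so the excursion equals $\delta_{a,b}\alpha_a(\widehat v)$. It follows that $\theta\mapsto\varphi_\theta(P)$ is continuous.}
\end{Remark}

Let $\cR\supset\iota(K)$ be compact. We regard $\cB$ as a subalgebra of $C(\cR)$ through the first coordinate, and extend $S_a$ to $C(\cR)$ by $(S_a\Phi)(\theta)=\alpha_a(\Phi\circ\iota)$.

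\begin{Lemma}
Suppose that $C(\cR)$ is represented unitally on a Hilbert space, and that bounded operators $l_a$ satisfy $l_a^*\Phi l_b=\delta_{a,b}S_a\Phi$ for all $\Phi\in C(\cR)$. Then the value of $P\in\cP$ at $y_a=l_a+l_{\bar a}^*$ has norm at most $\|P\|_\cR$. In particular, $\|P(\eta)\|\leq\|P\|_{\iota(K)}$.
\end{Lemma}
{\it Proof.}
The relations define a Toeplitz representation of the $C^*$-correspondence $\bigoplus_aC(\cR)\otimes_{S_a}C(\cR)$. The universal $C^*$-algebra for the Toeplitz representations of a correspondence acts faithfully on its Fock module (Pimsner [15]; for arbitrary correspondences, Fowler and Raeburn [9, Section 2]). The norm of an adjointable operator on a Hilbert $C(\cR)$-module is the supremum of its norms on the fibers. Here the fiber at $\theta$ is $\cF_\theta$. The last assertion follows from (\ref{toep}).
\hfill$\blacksquare$

\section{Admissible types}

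\begin{Definition}
{\rm A type $\theta$ is {\it admissible} if $\|\pi_\theta(P)\|\leq\|P(\eta)\|$ for all $P\in\cP$. The set of admissible types is denoted $\cE$.}
\end{Definition}

It suffices that $|\varphi_\theta(P)|\leq c\|P(\eta)\|$ for some $c$ and all $P$. To see this, apply the bound to $Q^*(P^*P)^mQ$, let $m\to\infty$ and use cyclicity. Hence regular types are admissible and $\cE$ is closed. It is compact because $\alpha_a(1)=\varphi_\theta(y_a^*y_a)$. By Lemma 2.1,
\begin{equation}\label{norm}
\|P(\eta)\|=\|P\|_{\iota(K)}=\|P\|_\cE.
\end{equation}

Define the Wick map $W:\cP\to\cP$ to be linear, to fix the words of degree at most one, and to satisfy
\begin{align*}
W(f_0y_{a_1}f_1y_{a_2}f_2\cdots f_m)={}&f_0y_{a_1}W(f_1y_{a_2}f_2\cdots f_m)\\
&-\delta_{\bar a_1,a_2}f_0(S_{a_2}f_1)W(f_2\cdots f_m).
\end{align*}
It is bijective, since $W(w)-w$ has lower degree than $w$.

\begin{Lemma}
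For $w=f_0y_{a_1}f_1\cdots y_{a_m}f_m$ we have
\begin{equation}\label{wick1}
W(w)(\eta)=\sum_{j=0}^mf_0\wp_{a_1}f_1\cdots\wp_{a_j}f_j\wp^*_{\bar a_{j+1}}f_{j+1}\cdots\wp^*_{\bar a_m}f_m.
\end{equation}
For any type, $\varphi_\theta(W(w))=0$ if $m$ is odd, and for even $m$
\begin{equation}\label{wick2}
\varphi_\theta(W(w))=f_0(x)\prod_{j=1}^{m/2}\delta_{\bar a_{2j-1},a_{2j}}\Delta_{a_{2j}}(f_{2j-1})f_{2j}(x).
\end{equation}
\end{Lemma}
{\it Proof.}
Formula (\ref{wick1}) follows by induction, because the term subtracted in the definition of $W$ cancels the contraction (\ref{toep}). The same induction with (\ref{defect}) gives
$$
\pi_\theta(W(w))\Omega=\sum_{j=0}^mc_j\,f_0\ell_{a_1}f_1\cdots\ell_{a_j}f_j\Omega,
$$
where $c_m=1$, $c_{m-1}=0$ and
$$
c_j=\delta_{\bar a_{j+1},a_{j+2}}\Delta_{a_{j+2}}(f_{j+1})f_{j+2}(x)\,c_{j+2}.
$$
Indeed, $\ell_{a_1}$ produces the terms with $j\geq1$. All that survives from $\ell_{\bar a_1}^*$ is the term of (\ref{defect}) containing $P_\Omega$, which gives $j=0$. Taking the inner product with $\Omega$ yields (\ref{wick2}).
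\hfill$\blacksquare$

\begin{Theorem}
A type $(x,(\alpha_a))$ is admissible if and only if {\rm(\ref{ell})} holds for some real functions $v_a\in L^2(\mu)$.
\end{Theorem}
{\it Proof.}
Put $m_x=\mu(\{x\})$ and $k_a(z)=\sigma_{\bar a}(z,\{x\})$. If $m_x=0$, then $k_a=0$. In general, (\ref{sym}) gives
\begin{equation}\label{k}
k_a\mu=m_x\sigma_a(x).
\end{equation}

Suppose that the type is admissible. Take real $h_a\in\cB$, and $f\in\cB$ with $0\leq f\leq1$ and $f(x)=1$. Set
$$
Q=\sum_afy_{\bar a}h_ay_af,\qquad V=\sum_af\wp_{\bar a}h_a\wp_af,\qquad G=\sum_af\wp_{\bar a}h_a\wp_{\bar a}^*f.
$$
By Lemma 3.1, $\varphi_\theta(W(Q^m))=(\sum_a\Delta_a(h_a))^m$ and
$$
W(Q^m)(\eta)=\sum_{j=0}^mV^j(V^*)^{m-j}+\sum_{j=0}^{m-1}V^jG(V^*)^{m-1-j}.
$$
Taking $m$th roots and letting $m\to\infty$, we obtain
$$
\Big|\sum_a\Delta_a(h_a)\Big|^2\leq\|V^*V\|=\Big\|f^2\sum_aS_a\big(h_a^2S_{\bar a}(f^2)\big)\Big\|.
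$$
Let the support of $f$ shrink to $x$. Since $\sigma_{\bar a}(z)\leq C\mu$, the functions $S_{\bar a}(f^2)$ tend uniformly to $k_a$, which is therefore continuous. Thus
$$
\Big|\sum_a\Delta_a(h_a)\Big|^2\leq\sum_a\int h_a^2k_a\,d\sigma_a(x).
$$
If $m_x=0$, all $\Delta_a$ vanish. Otherwise the right side is $m_x\sum_a\|h_ak_a/m_x\|^2_{L^2(\mu)}$ by (\ref{k}). The Riesz theorem gives $v_a$ with $\sum_a\|v_a\|^2\leq m_x$ and $\Delta_a=v_ak_a\mu/m_x=v_a\sigma_a(x)$, which is (\ref{ell}).

Conversely, assume (\ref{ell}). If $m_x=0$, the type is regular. Otherwise, since $\cE$ is closed, we may multiply the $v_a$ by a number smaller than one and assume that $q=\sum_a\|v_a\|^2/m_x<1$. Define a function $\zeta$ on paths by
$$
\zeta(a_1,z_1,\bar a_1,x,\ \ldots,\ a_r,z_r,\bar a_r,x)=\prod_{j=1}^r\frac{v_{a_j}(z_j)}{k_{a_j}(z_j)},\qquad r\geq0,
$$
and by zero on all other paths. By (\ref{k}), $k_a>0$ almost everywhere for $\sigma_a(x)$. In $\cF_{\iota(x)}$ each segment $(a,z,\bar a,x)$ carries the measure $k_a(z)\sigma_a(x,dz)$. Hence $\|\zeta\|^2\leq\sum_rq^r<\infty$.

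For the regular type we have $\pi_{\iota(x)}(W(w))\Omega=f_0\ell_{a_1}\cdots\ell_{a_m}f_m\Omega$. The inner product of this vector with $\zeta$ vanishes for odd $m$ and equals the right side of (\ref{wick2}) for even $m$. Since $W$ is onto,
$$
\varphi_\theta(P)=\langle\pi_{\iota(x)}(P)\Omega,\zeta\rangle\qquad(P\in\cP).
$$
Therefore $|\varphi_\theta(P)|\leq\|\zeta\|\,\|P(\eta)\|$, and $\theta$ is admissible.
\hfill$\blacksquare$

\section{Mixed *-moments}

Let $Y_a=Y_{\bar a}^*$, $a\in{\mathcal A}$, be $n\times n$ random matrices whose entries are centered and, apart from this symmetry, independent. Their laws may depend on $a,i,j,n$. In Sections 4 and 5 we assume
\begin{equation}\label{E}
s_a(i,j):=\E|Y_a(i,j)|^2\leq\frac Cn,\qquad|Y_a(i,j)|\leq R:=\frac C{\sqrt{\log n}}.\tag{E}
\end{equation}
The diagonal parts have norm at most $R$, so we may assume in the proofs that they vanish.

\begin{Definition}
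{\rm Let $x_1,\ldots,x_n\in K$ be deterministic marks, depending on $n$. The matrix $P(Y)$ is obtained from $P\in\cP$ by substituting $Y_a$ for $y_a$ and ${\rm diag}(f(x_i))$ for $f$. We say that $Y$ converges to $\eta$ {\it in distribution over $\cB$} if $\tr P(Y)\to\varphi(P(\eta))$ in probability for all $P\in\cP$. It converges {\it strongly over $\cB$} if, in addition, $\|P(Y)\|\to\|P(\eta)\|$ in probability for all $P\in\cP$.

The {\it type} $\theta_i$ and the {\it mean type} $\theta_i^\circ$ of an index $i$ consist of $x_i$ and, respectively, of the measures
$$
\alpha_{a,i}=\sum_j|Y_a(j,i)|^2\delta_{x_j},\qquad\alpha^\circ_{a,i}=\sum_js_a(j,i)\delta_{x_j}.
$$}
\end{Definition}

The variance of $\alpha_{a,i}(f)$ is at most $CR^2\|f\|^2$, so
\begin{equation}\label{mean}
\max_i\E\,d(\theta_i,\theta_i^\circ)\to0.
\end{equation}
The condition which governs the moments is
\begin{equation}\label{M}
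\frac1n\sum_i\delta_{x_i}\to\mu\ \ \text{weakly},\qquad\frac1n\sum_id(\theta_i^\circ,\iota(x_i))\to0.\tag{M}
\end{equation}

Let $\cK$ be the Hilbert space of $M_n({\mathbb C})$-valued functions of the entries, with $\|\phi\|^2=\E\|\phi\|_2^2$, where $\|\cdot\|_2$ is the unnormalized Hilbert--Schmidt norm. Random matrices act on $\cK$ by left multiplication. For an edge $e=\{i,j\}$, let $\E_e$ integrate out all entries in the positions $(i,j)$ and $(j,i)$. Put $Q_e=1-\E_e$ and $N=\sum_eQ_e$.

The Hoeffding decomposition is $\phi=\sum_F\phi_F$, where $F$ runs through the sets of edges and $\phi_F=\prod_{e\in F}Q_e\prod_{e\notin F}\E_e\,\phi$. Splitting further into rows gives $\cK=\bigoplus_{i,F}\cK_{i,F}$, with $N=|F|$ on $\cK_{i,F}$. Let $\Pi_p$ be the projection onto $N\leq p$. If $Y_{a,e}$ is the part of $Y_a$ in the two positions of $e$, then centering gives
$$
Y_a=L_a+L_{\bar a}^*+Z_a,\qquad L_a=\sum_eY_{a,e}\E_e,\qquad Z_a=\sum_eQ_eY_{a,e}Q_e.
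$$
Here $L_a$ raises $N$ by one. The operator $Z_a$ preserves $F$, and
\begin{equation}\label{Z}
(Z_a\phi)_F=\Big(\sum_{e\in F}Y_{a,e}\phi_F\Big)_F.
\end{equation}

\begin{Lemma}
Let $1\leq p\leq n$, let $D$ be a deterministic diagonal matrix, and put $S_a^{(n)}D={\rm diag}(\sum_js_a(j,i)D_{jj})$. Then
\begin{equation}\label{approx}
\|(L_a^*DL_b-\delta_{a,b}S_a^{(n)}D)\Pi_p\|\leq C\|D\|\,p/n,
\end{equation}
and $\|L_a\Pi_p\|\leq C$, $\|Z_a\Pi_p\|\leq R\sqrt{2p}$. Each moment of $\|Y_a\|$ is bounded in $n$, and for some constant $C_0$ the event $\cG=\{\max_a\|Y_a\|\leq C_0\}$ has probability tending to one.
\end{Lemma}
{\it Proof.}
For $e=\{i,j\}\notin F$, the block of $L_b$ from $\cK_{i,F}$ to $\cK_{j,F\cup\{e\}}$ is multiplication by $Y_b(j,i)$ and has norm at most $C/\sqrt n$. There are no other blocks. Thus $L_a^*DL_b$ adds an edge and then removes one. If it is the same edge, we get the scalar
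$$
\delta_{a,b}\sum_{j:\{i,j\}\notin F}s_a(j,i)D_{jj},
$$
in which at most $p$ terms are missing. Otherwise the transition is determined by the removed edge of $F$ and its orientation. These transitions form a block matrix with at most $2p$ terms in each row and column, each of norm at most $C\|D\|/n$. The Schur test proves (\ref{approx}), and $D=1$ gives the bound on $L_a$.

The bound on $Z_a$ follows from (\ref{Z}) and the Hilbert--Schmidt norm. Now let $m=\lceil\log n\rceil$ and apply $Y_a$ and $Y_a^*$ alternately, $m$ times in all, to the identity matrix. This gives $\E\,\Tr(Y_a^*Y_a)^m\leq nC^{2m}$, which implies the last two assertions.
\hfill$\blacksquare$

\begin{Proposition}
Under {\rm(\ref{E})} and {\rm(\ref{M})}, for every $P\in\cP$,
$$
\max_i|P(Y)_{ii}-\varphi_{\theta_i}(P)|\to0\quad\text{in probability}.
$$
\end{Proposition}
{\it Proof.}
We use induction on the degree, the degrees $0$ and $1$ being trivial. Let $z_a$ be the $i$th column of $Y_a$, and let $Y^{(i)}$ be obtained by setting the $i$th rows and columns to zero. On $\cG$ all types and excursions are bounded. By Remark 2.1 it suffices to prove that
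\begin{equation}\label{exc}
\max_i\big|\langle v(Y^{(i)})z_b,z_a\rangle-\delta_{a,b}\alpha_{a,i}(\widehat v)\big|\to0
\end{equation}
in probability, for each word $v$ covered by the induction hypothesis.

That hypothesis, (\ref{mean}), (\ref{M}) and the continuity of $\varphi_\theta(v)$ give
$$
\frac1n\sum_j|v(Y)_{jj}-\widehat v(x_j)|\to0
$$
in probability. Write $X=v(Y^{(i)})$. On $\cG$ the matrix $v(Y)-X$ has bounded rank and norm, hence bounded trace norm. So there are $\varepsilon_n\to0$ such that the events
$$
\cG_i=\Big\{\max_a\|Y^{(i)}_a\|\leq C_0,\ \ \frac1n\sum_j|X_{jj}-\widehat v(x_j)|\leq\varepsilon_n\Big\}
$$
hold simultaneously with probability tending to one. Fix $i$ and condition on a value of $Y^{(i)}$ in $\cG_i$. The vectors $z_a$ keep their law. We show that each part of the error in (\ref{exc}) exceeds a given $\varepsilon>0$ with conditional probability $o(1/n)$, uniformly.

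For a deterministic vector $\xi$, expansion of the fourth power gives
$$
\E|\langle\xi,z_a\rangle|^4\leq C\big(n^{-2}\|\xi\|_2^4+R^2n^{-1}\|\xi\|_4^4\big).
$$
The sum $\sum_{j\neq l}\overline{z_a(j)}X_{jl}z_b(l)$ is four times the average, over all $U\subset\{1,\ldots,n\}$, of its part with $j\in U$ and $l\notin U$. For fixed $U$, put $\xi(j)=1_U(j)\sum_{l\notin U}X_{jl}z_b(l)$. Then $\E\|\xi\|_2^4\leq C$. The displayed bound, applied to each row of $X$, gives $\E\|\xi\|_4^4\leq CR^2$. Applying it once more, conditionally on $\xi$, we see that the off-diagonal sum has fourth moment $O(R^4/n)=o(1/n)$.

If $a\neq b$, the diagonal sum has independent centered terms of variance $O(n^{-2})$ and size $O(R^2)$. Its fourth moment is again $O(R^4/n)$. If $a=b$, the diagonal error is at most
$$
\sum_j|z_a(j)|^2|X_{jj}-\widehat v(x_j)|.
$$
This is a sum of independent variables in $[0,CR^2]$, with total mean at most $C\varepsilon_n$. By Chernoff's bound and (\ref{E}), it exceeds $\varepsilon$ with probability at most $(C\varepsilon_n/\varepsilon)^{\varepsilon/(CR^2)}=o(1/n)$. A union bound over $i$ proves (\ref{exc}).
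\hfill$\blacksquare$

\begin{Theorem}
Under {\rm(\ref{E})}, $Y$ converges to $\eta$ in distribution over $\cB$ if and only if {\rm(\ref{M})} holds.
\end{Theorem}
{\it Proof.}
Under (\ref{M}), Proposition 4.1 and (\ref{mean}) give $\tr P(Y)\to\int\widehat P\,d\mu$.

Conversely, assume convergence in distribution. Expected traces then converge by Lemma 4.1, and words of degree zero give the first part of (\ref{M}). Fix $a$ and a real $f\in\cB$, and put $p_i=\alpha^\circ_{a,i}(f)$ and $q_i=\alpha^\circ_{\bar a,i}(1)$. The words $hy_a^*fy_a$ and $hy_ay_a^*$ show that, for $h\in\cB$,
$$
\frac1n\sum_ih(x_i)p_i\to\int hS_af\,d\mu,\qquad\frac1n\sum_ih(x_i)q_i\to\int hS_{\bar a}1\,d\mu.
$$
Closed walks of length four through distinct indices have expectation zero, so
$$
\E\,\tr(Y_a^*fY_a)^2=\frac1n\sum_i\big(p_i^2+f(x_i)^2q_i^2\big)+O(R^2).
$$
By assumption this tends to $\int((S_af)^2+f^2(S_{\bar a}1)^2)\,d\mu$. Expanding the squares, we conclude that
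$$
\frac1n\sum_i\Big((p_i-S_af(x_i))^2+f(x_i)^2(q_i-S_{\bar a}1(x_i))^2\Big)\to0.
$$
This gives the second part of (\ref{M}).
\hfill$\blacksquare$\\

In the setting of [13], where the matrices share one profile, (\ref{M}) is necessary even for the moments without diagonal matrices.

\begin{Corollary}
Let $Y(1),\ldots,Y(k)$, $k\geq2$, be independent non-Hermitian matrices satisfying {\rm(\ref{E})}, all with the same variances. Their mixed *-moments converge to those of $\eta(g,1),\ldots,\eta(g,k)$ if and only if {\rm(\ref{M})} holds for some choice of marks, with $\cB$ the smallest algebra of marks for $g$.
\end{Corollary}
{\it Proof.}
Only necessity needs proof. Let $T$ run through the formal expressions built from $1$ by products and by the two maps $S_{u'},S_{u''}$. Let $t_T\in\cB$ be the value of $T$, and let $t_T^{(n)}$ be its value for the maps $S_a^{(n)}$. Apply Lemma 4.1 with fixed $p$. Up to $o(1)$, an expected *-moment is a sum of terms $\tr t_T^{(n)}$ over the noncrossing pairings adapted to its stars and labels. The limit moment is the same sum of terms $\int t_T\,d\mu$, and every $T$ occurs for some pattern of stars.

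Fix the stars. As functions of labels in $\{1,2\}$, the coefficients of the different pairings are linearly independent. Indeed, they are tensor products of copies of $e_1\otimes e_1+e_2\otimes e_2$, which is $e_+\otimes e_-+e_-\otimes e_+$ in a suitable complex basis. The lexicographically leading term is then the Dyck word of the pairing. Hence $\tr t_T^{(n)}\to\int t_T\,d\mu$ for every $T$.

The expressions are closed under products, so the empirical law of the points $(t_T^{(n)}(i))_T$, in a compact product of intervals, tends to the law of $(t_T)_T$. The $t_T$ span a dense subspace of $\cB$, so the support of this law is $K$. Let $x_i\in K$ be nearest to the $i$th point. Then the marks equidistribute, and $n^{-1}\sum_i|t_T^{(n)}(i)-t_T(x_i)|\to0$. Applying this to $T$ and $S_aT$, and using $s_a\leq C/n$, we obtain (\ref{M}).
\hfill$\blacksquare$

\section{Operator norms}

Until Theorem 5.1 we assume (\ref{E}) and (\ref{M}), and we fix a compact set $\cR$ of types such that
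\begin{equation}\label{R}
\max_id(\theta_i,\cR)\to0\quad\text{in probability}.
\end{equation}
By (\ref{mean}), also $\max_id(\theta_i^\circ,\cR)\to0$. Since $\mu$ has full support, (\ref{M}) gives $\iota(K)\subset\cR$.

Fix $P\in\cP$ and $\varepsilon>0$. Put $H=(P^*P)(Y)$, $\lambda=\|P\|_\cR^2$, $\beta=2\varepsilon^{-1}\log n$, and
$$
\psi=\frac{e^{\beta H/2}}{\big(e^{\beta(\lambda+2\varepsilon)}+\Tr e^{\beta H}\big)^{1/2}}\in\cK.
$$
The normalization prevents rare events from dominating. For every outcome,
\begin{equation}\label{psi}
\|\psi\|_2\leq1,\qquad\|1_{[0,\lambda+\varepsilon]}(H)\psi\|_2^2\leq1/n.
\end{equation}
Moreover, $\|\psi\|_2^2\geq1/2$ whenever $\|H\|\geq\lambda+2\varepsilon$. Our aim is to show that $\|\psi\|\to0$.

\begin{Lemma}
We have $\langle N\psi,\psi\rangle\leq C\log n$.
\end{Lemma}
{\it Proof.}
Let $H_1=H\oplus(\lambda+2\varepsilon)$ and $\rho=e^{\beta H_1}/\Tr e^{\beta H_1}$, so that $\psi$ is a corner of $\rho^{1/2}$. A superscript $e$ will indicate that the entries on $e$ have been resampled. Apply the inequality $4(\sqrt s-\sqrt t)^2\leq(s-t)(\log s-\log t)$ to pairs of eigenvalues, weighted by the squared overlaps of the eigenvectors. Since $\Tr\rho=\Tr\rho^e$, this gives
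$$
4\|\rho^{1/2}-(\rho^e)^{1/2}\|_2^2\leq\beta\,\Tr(\rho-\rho^e)(H_1-H_1^e).
$$
Taking expectations and summing over $e$, we get
$$
4\langle N\psi,\psi\rangle\leq\beta\,\E\,\Tr(\rho\,NH_1)\leq\beta\,\E\|NH\|,
$$
where the last norm is the operator norm. For $t\in[0,1]$ the operator $t^N$ is an average of conditional expectations, so $\E\|t^NH\|\leq\E\|H\|\leq C$. The function $t\mapsto t^NH$ is a polynomial of bounded degree, and its derivative at $1$ is $NH$. Lagrange interpolation gives $\E\|NH\|\leq C$.
\hfill$\blacksquare$\\

Let $\Lambda,\kappa>0$ be constants and put $p=\Lambda\log n$. Let $A$ be the projection onto the sum of those $\cK_{i,F}$ for which $i$ has degree at most $\kappa\log n$ in $F$. It commutes with $N$ and with deterministic diagonal matrices.

\begin{Lemma}
For every word $w$, we have $\|\Pi_p(1-A)w(Y)\psi\|\to0$.
\end{Lemma}
{\it Proof.}
Choose a continuous $\chi:{\mathbb R}\to[0,1]$ which vanishes on $(-\infty,\lambda]$ and equals $1$ on $[\lambda+\varepsilon,\infty)$. Put $B(Y)=1_\cG\,w(Y)\chi(H)$. By (\ref{psi}) and Lemma 4.1, $\|w(Y)\psi-B(Y)\psi\|\to0$.

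Given $\delta>0$, polynomial approximation of $\chi$ yields $Q\in\cP$ with $\|Q\|_\cR\leq\delta$ and $\|B(Y)-Q(Y)\|\leq\delta$ on $\cG$. Apply Proposition 4.1 to $QQ^*$ and use (\ref{R}). Since $\delta$ is arbitrary and $B$ is bounded, we get
\begin{equation}\label{flat}
\E\max_i\,(B(Y)B(Y)^*)_{ii}\to0.
\end{equation}

Fix $t\in(0,1)$, and let the random set $J$ contain each edge independently with probability $t$. Let $Y'$ be obtained by resampling the entries on $J$. For each value of $J$ it has the law of $Y$. Suppose that $\xi$ is a function of $Y$ alone. Conditionally on $Y$, the matrix $(Y_a-Y_a')\xi$ is a sum of independent terms indexed by edges, and its mean is $tY_a\xi$. On $\cG$, its conditional mean square is therefore at most
$$
t^2\|Y_a\xi\|_2^2+t\sum_{i,j}\big(|Y_a(j,i)|^2+s_a(j,i)\big)\|\xi_i\|_2^2\leq Ct\|\xi\|_2^2,
$$
where $\xi_i$ is the $i$th row. Now $Q(Y)-Q(Y')$ is a finite sum of terms $Q_1(Y')(Y_a-Y_a')Q_2(Y)$. Restricting to the event that both $Y$ and $Y'$ lie in $\cG$, we obtain
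\begin{equation}\label{stable}
\lim_{t\to0}\limsup_{n\to\infty}\E\|w(Y)\psi-B(Y')\psi\|_2^2=0.
\end{equation}

Let $\Gamma_J$ project onto those $\cK_{i,F}$ for which $|F\cap J|\leq p$ and $i$ has degree at least $\frac12t\kappa\log n$ in $F\cap J$. By the law of large numbers, the average of $\Gamma_J$ over $J$ dominates $\frac12\Pi_p(1-A)$ for large $n$.

Fix $J$, the new entries on $J$, and the entries off $J$. Then $B(Y')$ is a constant matrix, so it commutes with the Hoeffding decomposition in the original entries on $J$. On each component of that decomposition, $\Gamma_J$ keeps at most $4\Lambda/(t\kappa)$ rows. By orthogonality of the components and $\|\psi\|_2\leq1$,
$$
\E\|\Gamma_JB(Y')\psi\|_2^2\leq\frac{4\Lambda}{t\kappa}\,\E\max_i\,(B(Y')B(Y')^*)_{ii}.
$$
This tends to zero by (\ref{flat}). Combine it with (\ref{stable}) and let $t\to0$.
\hfill$\blacksquare$

\begin{Lemma}
For every word $w$, there is $C$ independent of $\Lambda,\kappa$ such that
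$$
\limsup_{n\to\infty}\|\Pi_pAZ_aA\,w(Y)\psi\|\leq C(\Lambda\kappa)^{1/4}.
$$
\end{Lemma}
{\it Proof.}
Since $Z_a\Pi_p$ is bounded in $n$, we may replace $w(Y)\psi$ by $\phi=1_\cG w(Y)\psi$, for which $\|\phi\|_2\leq C$ everywhere. Let $Y^F$ be the part of $Y_a$ on those edges of $F$ whose endpoints both have degree at most $\kappa\log n$ in $F$. By (\ref{Z}),
\begin{equation}\label{sumF}
\|\Pi_pAZ_aA\phi\|^2\leq\sum_{|F|\leq p}\E\big(\|Y^F\|^2\|\phi_F\|_2^2\big).
\end{equation}
Call an edge {\it heavy} if one of its entries exceeds $1/\log n$ in modulus. This has probability at most $C(\log n)^2/n$. The other edges contribute at most $\sqrt{2p}/\log n=o(1)$ to $\|Y^F\|$.

Suppose that $F$ contains no heavy copy of the bipartite graph $K_{2,3}$. Let $G$ be the adjacency matrix of the heavy edges used in $Y^F$. Two vertices have at most two common neighbors in this graph, so
$$
\Tr G^4\leq3\sum_i\deg(i)^2\leq6p\kappa\log n.
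$$
Hence $\|Y^F\|\leq R\|G\|+o(1)\leq C(\Lambda\kappa)^{1/4}+o(1)$.

In the remaining case we use $\|Y^F\|^2\leq2pR^2\leq C\Lambda$. Fix a copy $F_0$ of $K_{2,3}$. Conditionally on its entries, the functions $\phi_F$ with $F\supset F_0$ are orthogonal. Their sum is $\prod_{e\in F_0}Q_e\phi$, which is bounded by $2^6C$. Therefore
$$
\sum_{F\supset F_0}\E\big(1_{\{F_0\ {\rm heavy}\}}\|\phi_F\|_2^2\big)\leq C(\log n)^{12}n^{-6}.
$$
There are at most $n^5$ copies, so this case contributes $o(1)$ to (\ref{sumF}).
\hfill$\blacksquare$

\begin{Lemma}
Put $\widetilde Y_a=A(L_a+L_{\bar a}^*)A$. For every $Q\in\cP$,
$$
\limsup_{n\to\infty}\|Q(\widetilde Y)A\Pi_p\|\leq\|Q\|_\cR.
$$
\end{Lemma}
{\it Proof.}
For large $n$, a nonzero block of $(1-A)L_a$ leads from $\cK_{i,F}$ to an index $j$ which already meets $F$. Thus $(1-A)L_a\Pi_p$ has $O(p)$ blocks in each row and column, and its norm is $O(p/\sqrt n)$.

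Let $\vartheta_i\in\cR$ be nearest to $\theta_i^\circ$, and represent $\Phi\in C(\cR)$ by ${\rm diag}(\Phi(\vartheta_i))$. For $f\in\cB$ this differs from ${\rm diag}(f(x_i))$ by $o(1)$. By (\ref{M}) and $s_a\leq C/n$, uniformly in $i$,
$$
\sum_js_a(j,i)\Phi(\vartheta_j)=\alpha^\circ_{a,i}(\Phi\circ\iota)+o(1)=(S_a\Phi)(\vartheta_i)+o(1).
$$

Take an ultraproduct of the spaces $\cK$ along any free ultrafilter. Consider the closed subspace generated by the bounded sequences in the range of $A\Pi_{\Lambda'\log n}$, for all constants $\Lambda'$. By Lemma 4.1 and the first paragraph, the $L_a$ induce bounded operators $l_a$ on this subspace, with adjoints induced by $AL_a^*$. By (\ref{approx}) and the last display, $l_a^*\Phi l_b=\delta_{a,b}S_a\Phi$. Since $\widetilde Y_a$ induces $l_a+l_{\bar a}^*$, Lemma 2.1 applies.
\hfill$\blacksquare$

\begin{Proposition}
Under {\rm(\ref{E})}, {\rm(\ref{M})} and {\rm(\ref{R})}, every $P\in\cP$ satisfies $\|P(Y)\|\leq\|P\|_\cR+o(1)$ in probability.
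\end{Proposition}
{\it Proof.}
Write $\phi\approx\phi'$ if $\lim_{\kappa\to0}\limsup_n\|\Pi_p(\phi-\phi')\|=0$ for every $\Lambda$. The operators $Y_a$ and $\widetilde Y_a$ change $N$ by at most one. On the range of $\Pi_{p+1}$ they are bounded uniformly in $n$ and $\kappa$. So they preserve the relation $\approx$, as do $A$ and the elements of $\cB$. For $\phi=w(Y)\psi$, Lemmas 5.2 and 5.3 give
$$
Y_a\phi\approx AY_a\phi\approx AY_aA\phi\approx\widetilde Y_a\phi.
$$
Starting from $\psi\approx A\psi$, induction on the degree yields $H\psi\approx(P^*P)(\widetilde Y)A\psi$. Lemma 5.4, with $2\Lambda$ in place of $\Lambda$, now gives $\|\Pi_pH\psi\|\leq\lambda\|\psi\|+o(1)$.

By Lemma 5.1, $\|(1-\Pi_p)\psi\|^2\leq C/\Lambda$. Also $\|H\psi\|\leq C$. Together with (\ref{psi}), this gives
$$
(\lambda+\varepsilon)\|\psi\|^2-o(1)\leq\langle H\psi,\psi\rangle\leq\lambda\|\psi\|^2+C\Lambda^{-1/2}+o(1).
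$$
Since $\Lambda$ is arbitrary, ${\mathbb P}(\|H\|\geq\lambda+2\varepsilon)\leq2\|\psi\|^2\to0$.
\hfill$\blacksquare$

\begin{Theorem}
Assume {\rm(\ref{E})}.
\begin{enumerate}
\item The family $Y$ converges to $\eta$ strongly over $\cB$ if and only if {\rm(\ref{M})} holds and
$$
\max_id(\theta_i,\cE)\to0\quad\text{in probability},
$$
where $\cE$ is the set of types satisfying {\rm(\ref{ell})}.
\item Suppose that {\rm(\ref{M})} holds and that $\{\theta_1,\ldots,\theta_n\}$ converges in probability, in the Hausdorff metric, to a deterministic compact set $\cR$. Then $\|P(Y)\|\to\|P\|_\cR$ in probability for every $P\in\cP$.
\end{enumerate}
\end{Theorem}
{\it Proof.}
By Theorem 4.1 we may assume (\ref{M}) throughout. Suppose that $\min_id(\theta_i,\theta)\to0$ in probability for some type $\theta$. For every $Q\in\cP$,
$$
(Q^*P^*PQ)(Y)_{ii}\leq\|P(Y)\|^2(Q^*Q)(Y)_{ii}.
$$
Proposition 4.1 and the cyclicity of $\Omega$ then give $\|P(Y)\|\geq\|\pi_\theta(P)\|-o(1)$ in probability. With Proposition 5.1 this proves (2).

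By (\ref{M}) and (\ref{mean}), this lower bound applies to every regular type. Sufficiency in (1) now follows from Theorem 3.1, from (\ref{norm}), and from Proposition 5.1 with $\cR=\cE$.

Conversely, assume strong convergence and fix $\varepsilon>0$. The types with all $\alpha_a(1)\leq C_0^2$ and with $d(\theta,\cE)\geq\varepsilon$ form a compact set containing no admissible type. It is therefore covered by finitely many open sets
$$
\{\theta:|\varphi_\theta(P)|>\|P(\eta)\|+\delta\},\qquad P\in\cP,\ \delta>0.
$$
By Proposition 4.1 and strong convergence, $\max_i|\varphi_{\theta_i}(P)|\leq\|P(\eta)\|+o(1)$ in probability. So, with probability tending to one, no $\theta_i$ lies in any of these sets. Since $\alpha_{a,i}(1)\leq C_0^2$ on $\cG$, the assertion follows.
\hfill$\blacksquare$

\section{Circular systems, the triangular operator and sparse graphs}

Under a fourth moment condition the criterion involves only the variances.

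\begin{Corollary}
Replace {\rm(\ref{E})} by the assumption that the variables $n^2|Y_a(i,j)|^4$ are uniformly integrable. Then $Y$ converges to $\eta$ in distribution over $\cB$ if and only if {\rm(\ref{M})} holds. It converges strongly over $\cB$ if and only if, in addition, $\max_id(\theta_i^\circ,\cE)\to0$. For Gaussian entries both convergences are almost sure.
\end{Corollary}
{\it Proof.}
An entry exceeds $n^{-1/10}$ in modulus with probability $O(n^{-8/5})$. So, with probability tending to one, no row or column contains two such entries. Uniform integrability shows that the largest entry tends to zero in probability. Deleting these entries therefore changes the matrices by $o(1)$ in norm. Recentering changes each entry by $O(n^{-17/10})$, and the variances change by $o(1/n)$ uniformly.

The new matrices satisfy (\ref{E}) and have entries $O(n^{-1/10})$. Bernstein's inequality gives $\max_id(\theta_i,\theta_i^\circ)\to0$ in probability, so Theorems 4.1 and 5.1 yield both criteria. In the Gaussian case, $\tr P(Y)$ and $\|P(Y)\|$ are $O(n^{-1/2})$-Lipschitz functions of standard Gaussian variables on $\cG$. For large $C_0$ the complement of $\cG$ has exponentially small probability. Gaussian concentration and the Borel--Cantelli lemma give almost sure convergence.
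\hfill$\blacksquare$

\begin{Example}
{\rm Let $\cB$ be the uniform closure of the step functions with rational jumps, and let $x_i$ be the left limit at $i/n$. Consider the Gaussian block matrices of [13, Theorem 5.1], whose variance profiles $b_r$ tend uniformly to $g^2$, and let $r=r(n)\to\infty$ be any sequence of divisors of $n$. Then $\cB$ is an algebra of marks. For a step function $f$,
$$
\max_i|\alpha_{a,i}^\circ(f)-S_af(x_i)|\leq C\big(\|b_r-g^2\|_\infty+1/n\big).
$$
Thus the iterated limit of expected moments in [13] becomes a single almost sure limit, valid for operator norms as well. The strictly upper triangular matrices of [13, Theorem 6.1] satisfy the same estimate with right side $C/n$.}
\end{Example}

\begin{Example}
{\rm Let the $g_a$ and $\cB$ be arbitrary. By separability, evaluation at almost every $z\in I$ defines a point $x(z)\in K$. Take independent uniform $z_1,z_2,\ldots\in I$, and put $x_i=x(z_i)$ and $s_a(i,j)=g_a(z_i,z_j)^2/n$ for $i\neq j$. Hoeffding's inequality shows that, almost surely, (\ref{M}) holds and $\max_id(\theta_i^\circ,\iota(x_i))\to0$. Hence every bounded measurable profile has a strongly convergent Gaussian model.}
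\end{Example}

The next two statements are Corollary 6.1 for $\cB={\mathbb C}$, $g=1$, and for $\cB=C(I)$, $x_i=i/n$, $g=1_{\{x<y\}}$. In the second we express weak convergence of the measures through their distribution functions, which is legitimate since all weights are $O(1/n)$.

\begin{Corollary}
Let $Y(1),\ldots,Y(k)$ be independent non-Hermitian matrices as in Corollary 6.1. Let $r_i(u)$ and $c_i(u)$ be the sums of the variances in the $i$th row and column of $Y(u)$, and put
$$
D_i=\sum_{u=1}^k\big((r_i(u)-1)^2+(c_i(u)-1)^2\big).
$$
The family converges in *-distribution to a standard free circular system if and only if $n^{-1}\sum_iD_i\to0$. It converges strongly if and only if, in addition, $\limsup_n\max_iD_i\leq1$.
\end{Corollary}

\begin{Corollary}
Let $Y$ be a non-Hermitian matrix as in Corollary 6.1, with variances $s(i,j)$. Let $T=\eta(1_{\{x<y\}},u)$ be the triangular operator, and let $D$ be multiplication by the first variable on ${\mathcal H}$. Then $({\rm diag}(i/n),Y)$ converges strongly to $(D,T)$ if and only if, uniformly in $i,m\leq n$,
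$$
\sum_{j\leq m}s(j,i)-\frac{\min(i,m)}n\to0,\qquad\sum_{j\leq m}s(i,j)-\frac{(m-i)_+}n\to0.
$$
\end{Corollary}

For instance, multiply the first row of a Ginibre matrix by a constant $c\geq0$. Strong convergence to the circular operator survives exactly for $c\leq\sqrt2$. For the triangular Gaussian matrix taken with ${\rm diag}(i/n)$, it survives only for $c=1$.

In our last application the mean types are asymptotically regular, and the random types decide the answer.

\begin{Corollary}
Let $G(1),\ldots,G(k)$ be the adjacency matrices of independent Erd\H{o}s--R\'enyi graphs, each directed or undirected, with edge probability $d_n/n$, where $d_n/\log n\to b\in(0,\infty)$. Put $Y(u)=(G(u)-\E G(u))/\sqrt{d_n}$. Mark the indices by a partition into a fixed number $r$ of blocks of size $n/r+o(n)$. Let $g=1$, and let $\cB={\mathbb C}^r$ correspond to $r$ equal intervals. Then $Y$ converges to $\eta$ strongly over $\cB$ if and only if
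$$
b\geq\frac r{\log4-1}.
$$
For $r=1$ this is strong convergence to a free family of circular operators (for the directed graphs) and semicircular operators (for the undirected ones).
\end{Corollary}
{\it Proof.}
Conditions (\ref{E}) and (\ref{M}) hold. For an index $i$, let $t_{a,q}$ be $r/d_n$ times the number of its $a$-neighbors in the block $q$. Then $\alpha_{a,i}(\{q\})=(1+o(1))t_{a,q}/r+o(1)$. In these coordinates (\ref{ell}) reads
$$
\sum_{a,q}(t_{a,q}-1)^2\leq1.
$$
For fixed $i$ the $t_{a,q}$ are independent rescaled binomial variables. They satisfy the large deviation principle with speed $d_n/r$ and good rate function $\sum_{a,q}h(t_{a,q})$, where
$$
h(t)=t\log t-t+1=(t-1)^2\int_0^1\frac{1-s}{1+s(t-1)}\,ds.
$$
The integral decreases in $t$, so $h(t)\geq h(2)(t-1)^2$ on $[0,2]$. Also $h(t)>h(2)$ for $t>2$. The rate therefore exceeds $h(2)=\log4-1$ at every point outside the ball. Its infimum outside any neighborhood of the ball is attained, so it exceeds $h(2)$ as well. If $bh(2)\geq r$, a union bound over $i$ verifies the condition of Theorem 5.1.

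If $bh(2)<r$, choose $t>2$ with $bh(t)<r$. Count the indices of the first block which have at least $td_n/r$ neighbors in that block in $G(1)$. The expected count tends to infinity. For a directed graph we use in-neighbors, and the events are independent. For an undirected graph, two degrees share one edge, and conditioning on it changes each tail probability by a bounded factor. The covariance of two events is then $O(d_n/n)$ times the product of their probabilities. By Chebyshev's inequality such an index exists with probability tending to one, so the condition of Theorem 5.1 fails.
\hfill$\blacksquare$

\end{document}
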